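# The Cost of Outlier Protection by Heavy-Tailed Mixture Errors: Exact Deficiencies and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian regression is often protected against outliers by mixing the normal error distribution with a heavy-tailed component of unknown weight. We determine what this protection costs when the data are normal, measured by the deficiency, or the number of additional observations needed to match the normal model. We consider the reference prior for the coefficients and scale, a fixed number of covariates with nearly balanced leverages, Lipschitz scale mixtures of normals with regularly varying tails, and regularly varying priors for the weight. Under the uniform prior for the weight, the deficiency of the posterior mean of the coefficients converges to the tail index of the component. Heavier tails are therefore cheaper. For the extremely heavy-tailed error distribution of Hamura, Irie and Sugasawa, the deficiency is asymptotically $2\gamma/\log\log n$, where $\gamma$ is its shape parameter. Under any beta prior for the weight, no component in the class attains a higher power of $1/\log\log n$, and every component has deficiency at least $(\log n)^{2-o(1)}$ for the error variance. We then construct a prior for the weight under which both deficiencies vanish, with no first-order delay in the rejection of an outlier.

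## 1 Introduction

A robust procedure can be viewed as an insurance policy whose premium is the efficiency lost when there are no outliers (Anscombe, 1960). In Bayesian regression, the protection is now well understood. Log-regularly varying error densities remove the effect of diverging outliers from the posterior (Desgagné, 2015; Gagnon et al., 2020), and related results are available under a variety of conditions (Hamura et al., 2024; Gagnon, 2025). Much less is known about the premium.

Hamura et al. (2022) combined such tails with the two-component model of Box and Tiao (1968). Their extremely heavy-tailed error (EH) distribution mixes a normal density with a log-regularly varying scale mixture of normals. They prove posterior robustness for a fixed mixing weight, and in applications they give the weight a uniform prior. From simulations and a data example, they conclude that little efficiency is lost in the absence of outliers. We ask how large this loss is and how far it can be reduced.

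The efficiency results known to us are of first order. Gagnon and Hayashi (2023) quantify the loss under $t$-distributed errors, and Gagnon et al. (2020) study it numerically for log-Pareto tails. Gervini and Yohai (2002) construct robust frequentist estimators with asymptotic efficiency one. All the mixture models considered below also turn out to have efficiency one, so comparing them requires the finer notion of deficiency (Hodges and Lehmann, 1970).

The closest technical work concerns two-component mixtures with known location and scale. Johnstone and Silverman (2004) and Castillo and Roquain (2020) evaluate the expected score for the weight under normal data. Battey et al. (2024) show that, for a component with tail index $\nu>0$, the maximum likelihood estimate of the weight is positive with probability about $\nu/(2\log n)$. These results do not give the risk of a posterior mean when the weight, coefficients and scale are all unknown.

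We obtain the exact asymptotics of this risk under the reference prior and the assumptions of Section 2.1. The deficiency for the coefficients is the product of two local indices, one for the tail of the component and one for the prior of the weight near zero. Under the uniform prior, a $t$ component with $\nu$ degrees of freedom costs $\nu$ observations, while the cost of the EH component tends to zero. The tail condition that removes an outlier from the likelihood is thus also the condition for a vanishing premium.

The same analysis shows the limits of this approach. Under a beta prior, the EH rate for the coefficients is nearly the best in the class, and the deficiency for the variance diverges for every component in the class. The obstacle lies in the prior for the weight. We remove it by assigning the mixing distribution of Hamura et al. (2022) to the odds of the normal component as well.

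Section 2 gives the deficiencies and the lower bounds. Section 3 introduces the new prior and checks that it retains protection against outliers. Section 4 discusses the scope of the results. All proofs are in the Supplementary Materials.

## 2 Deficiency of the mixture models

### 2.1 Model and assumptions

Consider the model $y=X\beta+\sigma\varepsilon$, where $X$ is an $n\times p$ matrix with rows $x_i^\top$. Given a weight $s$, the errors are modeled as independent with density
$$
f_s(x)=(1-s)\phi(x)+s\,g(x),
$$
where $\phi$ is the standard normal density. We use the reference prior $d\beta\,d\sigma/\sigma$ and an independent prior density $\pi$ for $s\in(0,1)$. The following assumptions are in force in all statements with $n\to\infty$.

- **(C.1)** The density $g$ is a scale mixture of centered normals, is Lipschitz continuous, and is regularly varying at infinity with index $-1-\nu$, where $\nu\ge0$.
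- **(C.2)** The density $\pi$ is regularly varying at zero with index $\alpha-1$, where $\alpha\ge0$.
- **(C.3)** The dimension $p$ is fixed, $X$ has rank $p$, and the largest leverage $h$ satisfies $nh\le(\log n)^C$ for some $C$.

Neither $g$ nor $\pi$ depends on $n$. Assumption (C.1) covers the $t$-distribution with $\nu$ degrees of freedom. With $\nu=0$, it also covers the EH component
$$
g(x)=\int_0^\infty \phi(x;0,u)H(u;\gamma)\,du,\qquad
H(u;\gamma)=\frac{\gamma}{(1+u)\{1+\log(1+u)\}^{1+\gamma}},
\tag{1}
$$
where $\gamma>0$ is fixed and $\phi(\cdot;0,u)$ is the $N(0,u)$ density. Indeed, $|g'(x)|\le\gamma\int_0^\infty |x|u^{-1}\phi(x;0,u)\,du=\gamma$ for $x\ne0$, and $g(x)$ is asymptotic to a constant multiple of $x^{-1}(\log x)^{-1-\gamma}$ (Hamura et al., 2022, Proposition 1). Assumption (C.2) covers every beta prior, with $\alpha$ equal to its first shape parameter.

The index $\nu$ determines the trace left by an outlier, since
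$$
\frac{\sigma^{-1}f_s\{(y_i-x_i^\top\beta)/\sigma\}}{g(y_i)}\to s\,\sigma^{\nu}
\qquad\text{as } |y_i|\to\infty .
\tag{2}
$$
The limit is free of $(\beta,\sigma)$ exactly when $\nu=0$.

### 2.2 Definition of deficiency

Risks are evaluated under normal data, $\varepsilon\sim N(0,I_n)$. Let $\tilde\beta$ be the posterior mean in the mixture model and $\hat\beta$ the least squares estimator.

For the variance, put $m=n-p$. The benchmark is the best equivariant estimator under squared error, $\hat\sigma^2=|y-X\hat\beta|^2/(m+2)$. It equals $(m-2)/(m+2)$ times the posterior mean of $\sigma^2$ in the normal model. Let $\tilde\sigma^2$ be the same multiple of the posterior mean in the mixture model. These posterior means exist almost surely for large $n$ by Lemma S5. Define
$$
d_n=n\left\{\frac{E|X(\tilde\beta-\beta)|^2}{E|X(\hat\beta-\beta)|^2}-1\right\},
\qquad
d_n^\sigma=n\left\{\frac{E(\tilde\sigma^2-\sigma^2)^2}{E(\hat\sigma^2-\sigma^2)^2}-1\right\}.
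$$
By equivariance, neither quantity depends on $(\beta,\sigma)$. When estimation variances decrease as $1/n$, a risk ratio of $1+d/n$ is offset by about $d$ additional observations. We therefore call $d_n$ and $d_n^\sigma$ the deficiencies.

### 2.3 Regression coefficients

Let $G(t)=\int_t^\infty g$ and $\Pi(s)=\int_0^s\pi$, and set
$$
t_n=\sqrt{2\log n},\qquad s_n=\frac1{2nG(t_n)},\qquad
\nu_n=\frac{t_n\,g(t_n)}{G(t_n)},\qquad
\alpha_n=\frac{s_n\pi(s_n)}{\Pi(s_n)} .
$$
Karamata's theorem gives $\nu_n\to\nu$ and $\alpha_n\to\alpha$. We write $\sim$ when the ratio of two sequences tends to one.

**Theorem 1.** *Under (C.1)–(C.3),*
$$
d_n\sim\alpha_n\nu_n .
$$

The formula has a simple interpretation. A normal sample rarely has an error beyond $t_n$, whereas the mixture predicts about $s/s_n$ such errors. The posterior mean of $s$ is consequently about $\alpha_ns_n$. With this weight, the model discounts a good observation with probability of order $\alpha_n\nu_n/t_n^2$, and doing so costs about $t_n^2$ observations. A heavier tail is cheaper because a smaller share of its tail mass lies near $t_n$, where the two components can be confused.

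### 2.4 Error variance

Discounting observations of either sign lowers the estimate of $\sigma^2$. The variance estimator therefore has a bias term with no counterpart in Theorem 1.

**Theorem 2.** *Assume (C.1)–(C.3).*

*(a) We have $\liminf_{n\to\infty} d_n^\sigma/(d_n\log n)^2>0$.*

*(b) If $\nu=0$, or if $\nu<2$ and $\alpha>0$, then*
$$
d_n^\sigma\sim d_n\log n+2\left(\frac{d_n\log n}{2-\nu}\right)^2 .
$$

### 2.5 Limits of improving the error distribution

**Corollary 1.** *Assume (C.1)–(C.3) with $\alpha>0$, as holds for every beta prior.*

*(a) We have $d_n\to\alpha\nu$. In particular, $d_n\to0$ if and only if the limit in (2) is free of $(\beta,\sigma)$.*

*(b) The series $\sum_n d_n/(n\log n)$ diverges. Hence $d_n=O\{(\log\log n)^{-1-\eta}\}$ is impossible for any $\eta>0$.*

*(c) For every $\eta>0$, we have $d_n^\sigma\ge(\log n)^{2-\eta}$ for all large $n$.*

*(d) For the EH component,*
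$$
d_n\sim\frac{2\alpha\gamma}{\log\log n},\qquad
d_n^\sigma\sim2\left(\frac{\alpha\gamma\log n}{\log\log n}\right)^2 .
$$

Under a beta prior, the EH distribution thus has the best power of $\log\log n$ for the coefficients and the best power of $\log n$ for the variance. No other component satisfying (C.1) can make the variance deficiency bounded.

## 3 A log-regularly varying prior for the weight

### 3.1 The prior and its deficiencies

Let the odds $(1-s)/s$ have density $H(\cdot;\kappa)$, where $\kappa>0$. Equivalently,
$$
\pi(s)=\frac{\kappa}{s\{1+\log(1/s)\}^{1+\kappa}},\qquad 0<s<1 .
\tag{3}
$$
This proper density satisfies (C.2) with $\alpha=0$.

**Corollary 2.** *Assume (C.3).*

*(a) For the EH component and the prior (3),*
$$
d_n\sim\frac{2\gamma\kappa}{\log n\,\log\log n},\qquad
d_n^\sigma\sim\frac{2\gamma\kappa}{\log\log n}.
$$

*(b) For every pair $(g,\pi)$ satisfying (C.1) and (C.2), and every $\eta>0$,*
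$$
\limsup_{n\to\infty}\,(\log n)^{1+\eta}d_n=\infty,\qquad
\limsup_{n\to\infty}\,(\log n)^{\eta}d_n^\sigma=\infty .
$$

Both deficiencies now vanish, and neither rate can be improved by a power of $\log n$ within the class. The EH tail still matters. If (3) is paired with a $t$ component, then $d_n\log n\to\kappa\nu$, and $d_n^\sigma$ stays away from zero by Theorem 2(a).

### 3.2 Posterior computation

The gamma augmentation used by Hamura et al. (2022) for (1) has an analogue for (3). If $\lambda\sim{\rm Ga}(\kappa,1)$ and $s\mid\lambda\sim{\rm Beta}(\lambda,1)$, then $s$ has distribution function $\{1+\log(1/s)\}^{-\kappa}$, as required. Let $N$ be the number of observations currently allocated to $g$. The update of $s$ in their Gibbs sampler becomes two steps:

- Draw $s$ from ${\rm Beta}(\lambda+N,\,1+n-N)$.
- Draw $\lambda$ from the gamma distribution with shape $1+\kappa$ and rate $1+\log(1/s)$.

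### 3.3 Protection against outliers

A small deficiency could be obtained trivially by rejecting only enormous outliers. To see that this does not happen here, take $\sigma=1$ and define the influence curve of an estimator $b$ by
$$
\psi_n(x)=\frac1p\sum_{i=1}^nE\{x_i^\top(b-\beta)\mid\varepsilon_i=x\}.
$$
Least squares has $\psi_n(x)=x$.

**Proposition 1.** *(a) Let $b$ be any unbiased, regression-equivariant estimator with deficiency $d_n(b)$, defined as in Section 2.2. For every $c>0$,*
$$
\int_0^{ct_n}\{\psi_n(x)-x\}^2dx\le\sqrt{2\pi}\;n^{c^2-1}d_n(b).
$$

*(b) Under (C.1)–(C.3), the influence curve of $\tilde\beta$ satisfies, for every $c>0$,*
$$
\int_0^c\left|\frac{\psi_n(ut_n)}{t_n}-u\,1(u<1)\right|du\to0 .
$$

By (a), such an estimator with deficiency at most $n^{o(1)}$ must follow least squares on $[0,ct_n]$ for each $c<1$. By (b), every model in our class rejects an isolated error from this first possible point, including the model with prior (3).

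For fixed $n$ and diverging outliers, robustness follows from Gagnon et al. (2020). Let $y_i=c_i+b_i\omega$, where $b_i\ne0$ exactly on a nonempty set $\mathcal L$, and let $\mathcal K$ be its complement.

**Proposition 2.** *Let $g$ be the EH component and $\pi$ any density on $(0,1)$. As in Gagnon et al. (2020), suppose that $p\ge2$, that the model has an intercept and continuous covariates with data in general position, and that $|\mathcal K|\ge|\mathcal L|+2p-1$. As $\omega\to\infty$, the posterior of $(\beta,\sigma,s)$ converges in total variation to the posterior given $(y_i)_{i\in\mathcal K}$ under the weight prior proportional to $s^{|\mathcal L|}\pi(s)$.*

Only the number of outliers is retained. The factor $s^{|\mathcal L|}$ comes from (2) and is present under a beta prior too. It also appears in the quantile regression model of Han et al. (2026).

## 4 Discussions

For the coefficients, our results support the empirical conclusion of Hamura et al. (2022). They also suggest why their simulations could not separate the EH model from the $t$ mixture on clean data. A deficiency of $1/2$ at $n=300$ changes the root mean squared error by less than $0.1\%$. The larger cost is in the variance, and there the prior for the weight matters more than the choice of tail.

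The iterated logarithms converge slowly, so the formulas should not be read as accurate approximations at moderate $n$. We used the reference prior to isolate the effect of the error distribution, since shrinkage by a proper prior can itself change the deficiency by a constant. Shrinkage priors, growing $p$, an estimated $\gamma$, and weight priors that depend on $n$ or have an atom at zero are not covered, either by the formulas or by the lower bounds.

---

# Supplementary Materials

By equivariance, we take $\beta=0$ and $\sigma=1$. The symbols $P$ and $E$ refer to $\varepsilon\sim N(0,I_n)$, and $Z$ is standard normal. We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for vector norms, and $\|\cdot\|_j$ for the $L^j(P)$ norm. The letters $C,c$ denote positive constants and $L$ denotes a power of $\log n$. All three may change from line to line. A sequence is *negligible* if it is $O(n^{-j})$ for every $j$. Throughout, $n$ is large.

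We use standard facts on regular variation from Bingham et al. (1987, Sections 1.5 and 1.7): the uniform convergence theorem, Potter's bounds, Karamata's theorem on integrals, and the following Abelian theorem. If a finite measure on $(0,1)$ has a distribution function $M$ that is regularly varying at zero with index $r\ge0$, then $\int e^{-s/x}dM(s)\sim\Gamma(1+r)M(x)$ as $x\to0$.

In particular, $G$ and $\Pi$ are regularly varying with indices $-\nu$ and $\alpha$, and
$$
\nu_n=(\log n)^{o(1)},\qquad \alpha_n=n^{o(1)},\qquad 1/n\le s_n\le L/n .
$$

## S1 Lemmas

Define
$$
R=g/\phi,\qquad v=(\log R)',\qquad k(x)=xv(x),\qquad w_s=\frac{sR}{1-s+sR}.
$$
Thus $w_s(x)$ is the probability, given $s$, that an error $x$ comes from $g$. Direct calculation gives
$$
w_s'=w_s(1-w_s)v,\qquad w_s\phi=\frac{s}{1-s}(1-w_s)g .
\tag{S1}
$$
Derivatives are taken at $x\neq0$, since the EH component has a corner at the origin.

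**Lemma S1.** *For $x\ne0$ and $0<s<1$,*
$$
|v(x)-x|\le \frac{C}{1+|x|},\qquad |v'(x)|\le1+\frac{C}{x^2},\qquad f_s(x)\le\frac{C}{1+|x|}.
$$

*Proof.* We have $|x\phi'(x)|+x^2|\phi''(x)|\le C\phi(x/2)$. Mixing over scales gives $|xg'(x)|+x^2|g''(x)|\le Cg(x/2)$. The right side is at most $Cg(x)$ by positivity, continuity and regular variation. Also, $g'/g$ is bounded near zero because $g$ is Lipschitz. The first two bounds follow from $v=x+g'/g$. The third holds because $f_s$ is uniformly bounded and is a density nonincreasing in $|x|$. ∎

Part (a) of the next lemma is a version of Lemma 23 in the arXiv version of Castillo and Roquain (2020). We include a proof for our class.

**Lemma S2.** *Let $F(t)=\int_0^tkg$. Then $F$ eventually has constant sign, $|F|$ is regularly varying, and $t^3g(t)/|F(t)|$ is bounded as $t\to\infty$. If $\nu<2$, then $F(t)\sim t^3g(t)/(2-\nu)$. Moreover, as $s\to0$ with $t=t(s)=\sqrt{2\log(1/s)}$,*

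*(a) $Ew_s(Z)-s\sim-2sG(t)$;*

*(b) $Ew_s^2(Z)\sim2sg(t)/t$, $\ E(w_sv)^2(Z)\sim2stg(t)$ and $E(w_sk)^2(Z)\sim2st^3g(t)$;*

*(c) $E(w_sk)(Z)\sim2sF(t)$.*

*Proof.* Since $k(x)g(x)\sim x^2g(x)$, Karamata's theorem leaves three cases. If $F\to\infty$, then $t^3g/F\to2-\nu$. If $F$ has a finite nonzero limit, then $t^3g/F\to0$. If $F\to0$, then $-F(t)=\int_t^\infty kg$ and $t^3g/|F|\to\nu-2$. This proves the claims about $F$.

Fix $\eta\in(0,1/2)$. Because $\log R(x)=x^2/2+O\{\log(2+|x|)\}$, there is $c>0$ such that, for small $s$,
$$
w_s(x)\le s^c\quad(|x|\le(1-\eta)t),\qquad
1-w_s(x)\le s^ce^{-cx^2}\quad(|x|\ge(1+\eta)t).
$$
Terms of order $s^ct^C$ are smaller than every power of $1/t$ and can be ignored below. In each part we let $s\to0$ and then $\eta\to0$.

Up to such terms, $\int w_sg$ lies between $2G\{(1+\eta)t\}$ and $2G\{(1-\eta)t\}$. Hence $\int w_sg\sim2G(t)$. By (S1), $Ew_s(Z)=s(1-\int w_sg)/(1-s)$, which gives (a).

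For $b\in\{1,v^2,k^2\}$, (S1) gives
$$
E(w_s^2b)(Z)=\frac{s}{1-s}\int w_s(1-w_s)\,b\,g .
$$
Only the window $[(1-\eta)t,(1+\eta)t]$ and its reflection contribute. On this window the integrand is $w_s'\,bg/v$. The function $w_s'$ is positive there with integral tending to one, and $bg/v=\{1+O(\eta)+o(1)\}b(t)g(t)/t$. This proves (b).

Finally, $\int(1-w_s)kg$ differs from $2F(t)$ by $O\{\eta t^3g(t)\}$. Since $t^3g/|F|$ is bounded, (c) follows from (S1). ∎

We next describe the errors under the working model. Let $Q$ be the law under which $s\sim\pi$ and, independently given $s$,
$$
z_i\sim{\rm Bernoulli}(s),\qquad \xi_i\sim\phi,\qquad \zeta_i\sim g .
$$
Put $e_i=(1-z_i)\xi_i+z_i\zeta_i$ and $N=\sum_iz_i$. The density of $e$ relative to $N(0,I_n)$ is
$$
W(e)=\int_0^1\prod_{i=1}^n\{1-s+sR(e_i)\}\,\pi(s)\,ds .
$$
Let $T=\nabla\log W$ and $q_i(e)=Q(z_i=1\mid e)$. Let $\hat s_i$ be the posterior mean of $s$ given all coordinates except the $i$th. Since the $i$th factor in $W$ is linear in $s$,
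$$
q_i(e)=w_{\hat s_i}(e_i),\qquad T_i(e)=q_i(e)\,v(e_i).
\tag{S2}
$$

**Lemma S3.** *(a) We have $W\ge n^{-\alpha-1}$.*

*(b) For every power $L_0$ of $\log n$, there is $L$ such that $Q\{|e|_\infty\le L_0,\ \max(N,ns)>L\}$ is negligible.*

*(c) For some $L$, $E[Q\{\max(N,ns)>L\mid e=\varepsilon\}]$ is negligible.*

*The same statements hold with one observation removed. In particular, outside an event of negligible probability, $\hat s_i\le L/n$ at $e=\varepsilon$ for all $i$.*

*Proof.* We have $W\ge(1-1/n)^n\Pi(1/n)$ and $\Pi(1/n)=n^{-\alpha+o(1)}$, which gives (a).

The probability of $|e|_\infty\le L_0$ is at most $\exp\{-2NG(L_0)\}$ given $z$, and at most $\exp\{-2nsG(L_0)\}$ given $s$. As $1/G(L_0)$ is bounded by a power of $\log n$, (b) follows.

By (a), any event $\mathcal A$ satisfies
$$
E\{Q(\mathcal A\mid e=\varepsilon)\}\le P(|\varepsilon|_\infty>\log n)+n^{\alpha+1}Q(\mathcal A,\ |e|_\infty\le\log n).
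$$
This proves (c). The last claim follows from Markov's inequality and a union bound. ∎

Write $\langle\cdot\rangle$ for expectation under $Q$ given $e_i=\varepsilon_i$ for $i\ge2$. Put $\hat s=\langle s\rangle$ and $Y=\sum_{i\ge2}z_i|k(\varepsilon_i)|$.

**Lemma S4.** *(a) We have $\hat s/(\alpha_ns_n)\to1$ in $L^1(P)$.*

*(b) Let $\Phi$ be bounded on $(0,1)$ with $\Phi(s)\sim s\,b\{t(s)\}$ as $s\to0$, where $b$ or $-b$ is regularly varying. Then $E\Phi(\hat s)\sim\alpha_ns_nb(t_n)$.*

*(c) If $\nu<2$, then $E\langle sY^2\rangle=O(\alpha_ns_n\nu_nt_n^4)$.*

*Proof.* Define
$$
\ell(s)=\prod_{i\ge2}\{1-s+sR(\varepsilon_i)\},\qquad
I_j=\int s^j\ell(s)\pi(s)\,ds,\qquad
J_j=\int s^je^{-s/s_n}\pi(s)\,ds,
$$
so that $\hat s=I_1/I_0$. The Abelian theorem gives
$$
J_0\sim\Gamma(\alpha+1)\Pi(s_n),\qquad
J_j\sim\Gamma(\alpha+j)\,\alpha_ns_n^j\,\Pi(s_n)\quad(j\ge1).
\tag{S3}
$$
These relations are unchanged if the exponent $s/s_n$ is multiplied by a sequence tending to one.

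We first bound $I_j$ from below. The function $\log\ell$ is concave, vanishes at zero, and satisfies
$$
s(\log\ell)'(s)=\frac1{1-s}\sum_{i\ge2}\{w_s(\varepsilon_i)-s\}.
\tag{S4}
$$
Fix $\Lambda>0$. At $s=\Lambda s_n$ we have $t(s)\sim t_n$, so Lemma S2 shows that (S4) has mean $-\Lambda+o(1)$ and variance $O(1/\log n)$. By concavity, $\log\ell(s)\ge-\{1+o_P(1)\}s/s_n$ uniformly on $[0,\Lambda s_n]$. Therefore
$$
I_j\ge\{1-o_P(1)\}\{J_j-J_{j+1}/(\Lambda s_n)\}.
$$
Since $J_{j+1}=O(s_nJ_j)$ and $\Lambda$ is arbitrary, $I_j/J_j\ge1-o_P(1)$.

For the upper bound, set
$$
\eta_n=(\log n)^{-1/2}+\frac{|\log\alpha_n|}{\log n},\qquad \tau=(1+\eta_n)t_n,\qquad B=\Big\{\max_{i\ge2}|\varepsilon_i|\le\tau\Big\}.
$$
Then $\eta_n\to0$ and $P(B^c)\le n^{-\eta_n}\le\alpha_ne^{-\sqrt{\log n}}$. Moreover,
$$
E\{\ell(s)1_B\}\le\{1-2sG(\tau)\}^{n-1}\le\exp[-\{1+o(1)\}s/s_n],
$$
where the $o(1)$ is free of $s$. Thus the nonnegative variable $I_j1_B/J_j$ has mean at most $1+o(1)$ and is at least $1-o_P(1)$. It follows that
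$$
I_j1_B/J_j\to1\quad\text{in }L^1(P).
\tag{S5}
$$

We also need a quantitative lower bound on $I_0$. For independent $V_i\ge0$, Chernoff's method and $e^{-x}\le1-x+x^2/2$ give
$$
P\Big(\sum V_i\le\sum EV_i-1\Big)\le\exp\Big\{-1\Big/\Big(2\sum EV_i^2\Big)\Big\}.
$$
Take $V_i=w_{s_n}(\varepsilon_i)$, for which $\sum EV_i^2=O(1/\log n)$. With probability at least $1-n^{-c}$, (S4) at $s_n$ is at least $-3$. Concavity then gives $\ell\ge e^{-3}$ on $[0,s_n]$. Hence the event $B'=B\cap\{I_0\ge e^{-3}\Pi(s_n)\}$ satisfies
$$
L\,P(B'^c)=o(\alpha_n)\quad\text{for every }L.
\tag{S6}
$$

On $B'$, the ratio $J_0/I_0$ is bounded, and it tends to one in probability. By (S3) and (S5), $\hat s1_{B'}/(\alpha_ns_n)\to1$ in $L^1$. By Lemma S3, $E(\hat s1_{B'^c})$ is at most $(L/n)P(B'^c)$ plus a negligible term, which is $o(\alpha_ns_n)$ by (S6). This proves (a).

For (b), we have $\Phi(s)\sim s\,b(t_n)$ uniformly over $\alpha_ns_ne^{-\sqrt{\log n}}\le s\le L/n$. Larger values of $\hat s$ have negligible probability. For smaller values, $|\Phi(s)|\le s\{\log(1/s)\}^C$ bounds the contribution by $L\alpha_ns_ne^{-\sqrt{\log n}}=o\{\alpha_ns_n|b(t_n)|\}$. Now apply (a).

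For (c), let $M_j=\int_{-\tau}^{\tau}|k|^jg$. When $\nu<2$, Karamata's theorem gives $ns_nM_j=O(\nu_nt_n^{2j})$ for $j=1,2$. Changing measure to $Q$ and expanding the square, we obtain
$$
\begin{aligned}
E(\langle sY^2\rangle1_{B'})
&\le\frac{e^3}{\Pi(s_n)}\int s\,(nsM_2+n^2s^2M_1^2)\{1-2sG(\tau)\}^{n-3}\pi(s)\,ds\\
&\le \frac{C\nu_nt_n^4}{\Pi(s_n)}\Big(\frac{J_2}{s_n}+\frac{J_3}{s_n^2}\Big)
=O(\alpha_ns_n\nu_nt_n^4).
\end{aligned}
$$
We always have $sY^2\le C(n+|\varepsilon|^2)^2$. When $N$, $ns$ and $|\varepsilon|_\infty$ are bounded by powers of $\log n$, we have $sY^2\le L/n$. Lemma S3, the Cauchy–Schwarz inequality and (S6) therefore bound the contribution of $B'^c$ by $o(\alpha_ns_n)$. Since $\nu_nt_n^4\to\infty$, (c) follows. ∎

It remains to handle the unknown $(\beta,\sigma)$. Let $U$ be an $n\times p$ matrix whose columns are an orthonormal basis for the column space of $X$. Its rows $U_i^\top$ satisfy $|U_i|^2\le h$. For $e\in\mathbb R^n$, put
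$$
\rho(e)=|e-UU^\top e|,\qquad A(e)=(e-UU^\top e)/\rho(e).
$$
We use the classical representation of invariant posteriors (Pitman, 1939; Fraser, 1968). Change variables from $(\beta,\sigma)$ to $\theta=U^\top e$ and $\rho=\rho(e)$, where $e=(y-X\beta)/\sigma$. The posterior density becomes proportional to
$$
\rho^{m-1}\exp\{-(|\theta|^2+\rho^2)/2\}\,W\{U\theta+\rho A(y)\}.
\tag{S7}
$$
By polar coordinates, this is the conditional law under $Q$ given $A(e)=A(y)$. In particular, it is proper for almost every $y$. The parameters are recovered as
$$
\sigma=\rho(y)/\rho,\qquad U^\top X(\beta-\hat\beta)=-\rho(y)\,\theta/\rho .
\tag{S8}
$$

**Lemma S5.** *For each fixed positive integer $j$, $E_Q[\{(1+|e|)/\rho(e)\}^j]\le Cn^{j/2}$ for large $n$.*

*Proof.* Choose a set $\mathcal J$ of $p$ rows of $X$ with maximal absolute determinant. By Cramer's rule, every row is a linear combination of these rows with coefficients in $[-1,1]$. Let $b$ be the vector in the column space that agrees with $e$ on $\mathcal J$. The vector $b-UU^\top e$ lies in the column space and is bounded by $\rho(e)$ on $\mathcal J$. Hence
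$$
|e-b|_\infty\le(p+1)\rho(e).
\tag{S9}
$$

Since $b_i^2\le h|b|^2$, at least $1/(2h)$ coordinates satisfy $b_i^2\ge|b|^2/(2n)$. Condition on $s$ and $e_{\mathcal J}$, and choose $j+1$ such coordinates outside $\mathcal J$. If $\rho(e)\le\delta(1+|b|)$, each of them satisfies $|e_i-b_i|\le C\delta\sqrt n\,(1+|b_i|)$. These events are conditionally independent, and each has probability at most $C\delta\sqrt n$ by the last bound in Lemma S1. Thus
$$
Q\{\rho(e)\le\delta(1+|b|)\}\le(C\delta\sqrt n)^{j+1}\qquad(\delta>0).
$$
Integrating this tail bound and using (S9) proves the lemma. ∎

Define
$$
\Delta=U^\top X(\tilde\beta-\hat\beta),\qquad D=\tilde\sigma^2/\hat\sigma^2-1,\qquad S=\varepsilon^\top T(\varepsilon).
$$

**Lemma S6.** *For each fixed positive integer $j$,*
$$
\sqrt n\,\|\Delta+U^\top T(\varepsilon)\|_j+\|nD+S\|_j=O(n^{-1/7}).
$$

*Proof.* Given $\varepsilon$, draw $(s,z,\xi,\zeta)$ from $Q$ conditioned on $A(e)=A$, where $A=A(\varepsilon)$. The marginal law of the draw has a density relative to $Q$ that is a function of $A(e)$. By Lemma S3(a), this density is at most $n^{\alpha+1}$. Events of negligible $Q$-probability therefore remain negligible, and the moments in Lemma S5 remain polynomially bounded.

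*Step 1: exact identities.* We integrate by parts as in Stein (1981). The function (S7) divided by $\rho$ is locally Lipschitz and vanishes at $\rho=0$. Since $|T(e)|\le|e|+C\sqrt n$, Lemma S5 shows that it and its gradient are integrable for almost every $A$. Its derivatives in $\theta$ and in $\rho$ thus integrate to zero:
$$
E\Big\{\frac{U^\top T(e)-\theta}{\rho(e)}\,\Big|\,\varepsilon\Big\}=0,\qquad
E\Big\{\frac{m-2}{\rho(e)^2}-1+\frac{A^\top T(e)}{\rho(e)}\,\Big|\,\varepsilon\Big\}=0 .
$$
By (S8), $1+D=(m-2)E\{\rho(e)^{-2}\mid\varepsilon\}$, and hence
$$
\Delta=-E\Big\{\frac{\rho(\varepsilon)}{\rho(e)}U^\top T(e)\,\Big|\,\varepsilon\Big\},\qquad
D=-E\Big\{\frac{A^\top T(e)}{\rho(e)}\,\Big|\,\varepsilon\Big\}.
\tag{S10}
$$

The bounds in Steps 2 and 3 hold outside an event of negligible probability.

*Step 2: the draw is close to $\varepsilon$.* Normal tail bounds give
$$
|\varepsilon|_\infty\le\log n,\qquad |U^\top\varepsilon|\le L,\qquad|\rho(\varepsilon)-\sqrt n|\le L,
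\tag{S11}
$$
and the same bounds for $\xi$. They also give $|A|_\infty\le L/\sqrt n$. Put $M=|e|_\infty$. From $e=UU^\top e+\rho(e)A$ and (C.3), we get $M\le L_1|e|/\sqrt n$ for a fixed power $L_1$ of $\log n$. Since $|e|^2\ge nM^2/L_1^2$, at least $r=\lfloor n/(2L_1^2)\rfloor$ coordinates of $e$ have absolute value at least $M/(2L_1)$.

Suppose $M>2L_1\log n$. All these coordinates then have $z_i=1$. Among the values $|\zeta_i|$ with $z_i=1$, the $r$th largest therefore exceeds $\log n$, and the largest is at most $2L_1$ times the $r$th largest.

This last event has negligible $Q$-probability. Indeed, condition on $z$ and on the $r$th largest value being $x>\log n$. The $r-1$ larger values are distributed as an independent sample with survival function $G(\cdot)/G(x)$. Potter's bound gives $G(2L_1x)/G(x)\ge(2L_1)^{-\nu-1}/2$. The probability that none of them exceeds $2L_1x$ is thus at most $\exp(-n/L)$.

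We conclude that $M\le L$, and then $N\le L$ by Lemma S3(b). Hence $|e-\xi|_1\le L$, so the last two bounds in (S11) also hold for $e$. Since $e$ and $\varepsilon$ share the direction $A$,
$$
|e-\varepsilon|_\infty\le\sqrt h\,|U^\top(e-\varepsilon)|+|\rho(e)-\rho(\varepsilon)|\,|A|_\infty\le L/\sqrt n .
\tag{S12}
$$

*Step 3: stability of $T$.* For a suitable $L$, the conditional laws of $z$ at the two points $e$ and $\varepsilon$ both give mass at least $1-n^{-2}$ to $\{N\le L\}$. This follows by Markov's inequality from Step 2 and Lemma S3(c), respectively.

The conditional probability of $z$ at $e$ is proportional to $Q(z)\prod_iR(e_i)^{z_i}$. By Lemma S1 and (S12), replacing $e$ by $\varepsilon$ changes this weight by a factor $1+O(L/\sqrt n)$, uniformly on $\{N\le L\}$. Therefore
$$
\sum_iq_i(\varepsilon)\le L,\qquad \sum_i|q_i(e)-q_i(\varepsilon)|\le L/\sqrt n .
$$

If $|\varepsilon_i|>n^{-1/6}$, Lemma S1 and (S12) give $|v(e_i)-v(\varepsilon_i)|\le Ln^{-1/6}$. By a binomial tail bound, there are at most $n^{5/6}$ other indices. For each of them, $|v(e_i)-v(\varepsilon_i)|\le C$, and $q_i(\varepsilon)\le L/n$ by (S2) and Lemma S3. Combining these bounds in (S2) gives
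$$
|T(\varepsilon)|_1\le L,\qquad|T(e)-T(\varepsilon)|_1\le Ln^{-1/6}.
\tag{S13}
$$

*Step 4: conclusion.* Step 2 gives $|\rho(\varepsilon)/\rho(e)-1|\le L/\sqrt n$ and $|nA/\rho(e)-\varepsilon|_\infty\le L/\sqrt n$. By (S13) and $|U^\top x|\le\sqrt h\,|x|_1$, both
$$
\sqrt n\,\Big|\frac{\rho(\varepsilon)}{\rho(e)}U^\top T(e)-U^\top T(\varepsilon)\Big|
\quad\text{and}\quad
\Big|\frac{nA^\top T(e)}{\rho(e)}-S\Big|
$$
are at most $Ln^{-1/6}$ outside an event of negligible probability. Their moments of order $2j$ are polynomially bounded by Lemma S5, so that event contributes negligibly to their $L^j$ norms. Jensen's inequality applied to (S10) completes the proof. ∎

## S2 Proof of Theorem 1

The vector $\Delta$ is a function of the residuals, so it is independent of $\hat\beta$. Hence $E|X\tilde\beta|^2=p+E|\Delta|^2$ and
$$
d_n=(n/p)\,E|\Delta|^2.
\tag{S14}
$$

The function $W$ is even in each coordinate and invariant under permutations. Thus the variables $T_i(\varepsilon)$ are identically distributed and orthogonal, and $E|U^\top T(\varepsilon)|^2=p\,ET_1(\varepsilon)^2$.

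By (S2), $T_1(\varepsilon)=w_{\hat s}(\varepsilon_1)v(\varepsilon_1)$, where $\hat s$ is independent of $\varepsilon_1$. Lemmas S2(b) and S4(b) give
$$
n\,ET_1(\varepsilon)^2\sim2n\alpha_ns_nt_ng(t_n)=\alpha_n\nu_n .
$$
By Lemma S6, $\sqrt{d_n}=\{nET_1(\varepsilon)^2\}^{1/2}+O(n^{-1/7})$. The error term is of smaller order because $\alpha_n\nu_n=n^{o(1)}$. ∎

## S3 Proof of Theorem 2

The variable $D$ is a function of $A(\varepsilon)$, so it is independent of $\hat\sigma^2$. We have $E\hat\sigma^4=E\hat\sigma^2=m/(m+2)$ and $E(\hat\sigma^2-1)^2=2/(m+2)$. Expanding the risk of $\hat\sigma^2(1+D)$ gives $d_n^\sigma=nm\,ED^2/2$.

By (S2), $S=\sum_iq_i(\varepsilon)k(\varepsilon_i)$. Lemmas S2(c) and S4(b), together with Theorem 1, yield
$$
ES\sim2n\alpha_ns_nF(t_n)\sim2d_n\log n\cdot\frac{F(t_n)}{t_n^3g(t_n)} .
\tag{S15}
$$
In particular, $\|S\|_2\ge|ES|=n^{o(1)}$, so Lemma S6 implies
$$
d_n^\sigma\sim\tfrac12(ES)^2+\tfrac12\operatorname{Var}S .
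\tag{S16}
$$
Part (a) follows because $t^3g(t)/|F(t)|$ is bounded.

Now let $\nu<2$. By (S15) and Lemma S2, $(ES)^2/2\sim2\{d_n\log n/(2-\nu)\}^2$. To evaluate the variance, put $Y_0=\sum_{i\ge2}z_ik(\varepsilon_i)$ and
$$
S'=\frac{\langle(1-s)Y_0\rangle}{1-\hat s},\qquad S''=\frac{\langle sY_0\rangle}{\hat s}.
$$
These are the posterior means of $Y_0$ given $z_1=0$ and $z_1=1$, and neither depends on $\varepsilon_1$. With $q_1=w_{\hat s}(\varepsilon_1)$,
$$
S-S'=q_1k(\varepsilon_1)+q_1(S''-S').
\tag{S17}
$$
For the first term, Lemmas S2(b) and S4(b) give
$$
nE\{q_1k(\varepsilon_1)\}^2\sim\alpha_n\nu_nt_n^2\sim2d_n\log n .
\tag{S18}
$$

For the second term, note that the posterior mean of $Y$ given $s$ is $\sum_{i\ge2}w_s(\varepsilon_i)|k(\varepsilon_i)|$, which increases with $s$. Chebyshev's covariance inequality gives $\langle(1-s)Y\rangle/(1-\hat s)\le\langle sY\rangle/\hat s$. By the Cauchy–Schwarz inequality,
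$$
(S''-S')^2\le4\langle sY^2\rangle/\hat s .
$$
By Lemma S2(b) and the monotonicity of $g$, we have $Ew_s^2(Z)/s\le Cg(t_n)/t_n$ for all $s\le L/n$. The event $\hat s>L/n$ contributes negligibly, since $|S''-S'|\le C(n+|\varepsilon|^2)$. Lemma S4(c) now yields
$$
nE\{q_1(S''-S')\}^2\le Cn\,\frac{g(t_n)}{t_n}\,\alpha_ns_n\nu_nt_n^4=O(\nu_nd_n\log n).
\tag{S19}
$$

The inequality of Efron and Stein (1981) gives $\operatorname{Var}S\le nE(S-S')^2=O(d_n\log n)$. If $\alpha>0$, then $d_n\log n\to\infty$, so the squared mean dominates (S16). This proves (b) in that case.

If $\nu=0$, then (S19) is of smaller order than (S18), so $\operatorname{Var}S\le\{2+o(1)\}d_n\log n$. For the reverse inequality, the projection bound of Hájek (1968) gives $\operatorname{Var}S\ge n\operatorname{Var}E(S\mid\varepsilon_1)$. By (S17) and (S19), it suffices to consider $k(\varepsilon_1)E(q_1\mid\varepsilon_1)$. Its mean is $ES/n$, and $n(ES/n)^2=o(d_n\log n)$.

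Fix $\delta\in(0,1)$ and put $u_n=(1-\delta)\alpha_ns_n$. Then
$$
E(q_1\mid\varepsilon_1)\ge P(\hat s\ge u_n)\,w_{u_n}(\varepsilon_1),
$$
and the probability tends to one by Lemma S4(a). Lemma S2(b) therefore gives $\operatorname{Var}S\ge\{2-2\delta-o(1)\}d_n\log n$. Thus $\operatorname{Var}S\sim2d_n\log n$, and (b) follows from (S16). ∎

## S4 Proofs of the corollaries

*Proof of Corollary 1.* Part (a) follows from Theorem 1 and (2).

For (b), let $t=\sqrt{2\log x}$ and observe that
$$
\frac{d}{dx}\log\frac1{G(t)}=\frac{tg(t)/G(t)}{2x\log x}.
$$
The integral of the right side over $[n,n+1]$ is asymptotic to $\nu_n/(2n\log n)$. Since $G(t)\to0$, these integrals have a divergent sum. Theorem 1 gives the first assertion. The second holds because $\sum_n\{n\log n\,(\log\log n)^{1+\eta}\}^{-1}$ converges.

Part (c) follows from Theorem 2(a) and $\nu_n=(\log n)^{o(1)}$.

For the EH component, $tg(t)/G(t)\sim\gamma/\log t$, so $\nu_n\sim2\gamma/\log\log n$. Substitution in Theorems 1 and 2(b) proves (d). ∎

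*Proof of Corollary 2.* Under (3), $s\pi(s)/\Pi(s)=\kappa/\{1+\log(1/s)\}$, so $\alpha_n\sim\kappa/\log n$. Part (a) follows from Theorems 1 and 2(b).

For (b), suppose that $d_n=O\{(\log n)^{-1-\eta}\}$. Then $\alpha_n=O\{(\log n)^{-1-\eta/2}\}$. We have $s_n\to0$, $s_{n+1}/s_n\to1$ and $\log(1/s_n)\sim\log n$. The uniform convergence theorem therefore gives
$$
\frac{s\pi(s)}{\Pi(s)}=O\big[\{\log(1/s)\}^{-1-\eta/2}\big]\qquad(s\to0).
$$
This makes $(\log\Pi)'$ integrable near zero, contradicting $\Pi(s)\to0$. The assertion about $d_n^\sigma$ then follows from Theorem 2(a). ∎

## S5 Proofs of the propositions

*Proof of Proposition 1.* Put $\Delta=U^\top X(b-\hat\beta)$. Equivariance gives (S14) for $b$, and unbiasedness gives $E\Delta=0$. We have
$$
\psi_n(x)-x=\frac1p\sum_iU_i^\top E(\Delta\mid\varepsilon_i=x).
$$
The Cauchy–Schwarz inequality and the orthogonality of the projections $E(\Delta\mid\varepsilon_i)$ give
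$$
E\{\psi_n(Z)-Z\}^2\le\frac1p\sum_iE|E(\Delta\mid\varepsilon_i)|^2\le\frac{E|\Delta|^2}{p}=\frac{d_n(b)}n .
$$
Since $\phi\ge n^{-c^2}/\sqrt{2\pi}$ on $[0,ct_n]$, (a) follows.

For (b), take $b=\tilde\beta$. Symmetry gives $E\{T_l(\varepsilon)\mid\varepsilon_i\}=0$ for $l\ne i$. By Lemma S6 and $\sum_i|U_i|\le\sqrt{np}$,
$$
\psi_n(x)=x-v(x)Ew_{\hat s}(x)+r_n(x),\qquad\|r_n(Z)\|_j=O(n^{-1/7})
$$
for every $j$. Choosing $j>7c^2$ gives $\int_0^{ct_n}|r_n|^j\to0$, so the remainder does not contribute.

By Lemma S4(a), $\hat s=n^{-1+o_P(1)}$, while $R(ut_n)=n^{u^2+o(1)}$. Thus $Ew_{\hat s}(ut_n)\to1(u>1)$ for $u\ne1$. Also, $v(ut_n)/t_n\to u$ uniformly. Dominated convergence completes the proof. ∎

*Proof of Proposition 2.* We use Theorem 2.1(a) of Gagnon et al. (2020). Under the stated assumptions on the data, let $f$ be a positive, continuous, symmetric density such that $xf(x)$ is eventually monotone and log-regularly varying. Their theorem states that the marginal likelihood under errors $f$ and the reference prior, divided by $\prod_{i\in\mathcal L}f(y_i)$, converges to the finite marginal likelihood of the non-outliers.

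Apply this to $f(x)=H(|x|;\gamma)/2$, which satisfies $f_s\le Cf$ for all $s$ and $f\le Cg$. Divide the unnormalized posterior of $(\beta,\sigma,s)$ by $\prod_{i\in\mathcal L}g(y_i)$. By (2), it converges pointwise to
$$
\frac{s^{|\mathcal L|}\pi(s)}{\sigma}\prod_{i\in\mathcal K}\frac1\sigma f_s\Big(\frac{y_i-x_i^\top\beta}{\sigma}\Big).
$$
It is bounded by $C\pi(s)$ times the corresponding expression for errors $f$. That bound converges pointwise, and its integral converges to the integral of its limit by the cited theorem. The generalized dominated convergence theorem gives convergence in $L^1$, and normalization proves the claim. ∎
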